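\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Capacity Theorem for a Quantum Switch with Entanglement Purification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum switch with noisy links can purify entanglement either before or after swapping it. For both architectures, Panigrahy, Vasantam, Towsley and Tassiulas identified the capacity region and a max-weight policy that attains it when arrivals have finite second moments. Stability there means that the queues converge in distribution to a limit that has finite mean and does not depend on the initial state. We give one elementary proof of these results. We keep the classical quadratic drift bound, but replace the Markov chain theory that normally follows it by the triangle inequality. Irreducibility is not assumed. A single further inequality excludes every rate outside the region, boundary rates included, for every policy. We assume lossy links, that every user pair can be served, and that the smallest usable purification batch can yield exactly one pair, as in the protocols of the original paper. When purification follows swapping, user pairs with no traffic must start empty. The theorem is false without this convention.
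\end{abstract}

\begin{IEEEkeywords}
Quantum Switch; Capacity Region; Max-weight Scheduling; Stability; Elementary Proof
\end{IEEEkeywords}

\section{Introduction}
Quantum key distribution and distributed quantum computing consume entangled pairs that must exceed a fidelity threshold. A quantum switch supplies such pairs to $K$ users by generating entanglement on each link and joining links through swaps. To meet the threshold it also purifies, either before the swaps (Purify and Swap, PS) or after them (Swap and Purify, SP). The request rates that it can sustain form its \emph{capacity region}.

Panigrahy et al.~\cite{PVTT} describe this region for PS and SP and state that max-weight scheduling attains it. Their proofs are outlines that refer for the remaining steps to the noise-free analysis of Vasantam and Towsley~\cite{VT}. The method goes back to Tassiulas and Ephremides~\cite{TE,T97}, and the shortest version we know is the textbook one~\cite{SY}. One assumes or checks that the queue chain is irreducible and aperiodic, and bounds the drift of the sum of squared queue lengths. Three general theorems then finish the argument: Foster's criterion, the convergence theorem for positive recurrent chains, and a bound on stationary moments.

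Other treatments avoid these theorems by using a different notion of stability. For example, Neely~\cite{Neely} and, for quantum switches, Valls et al.~\cite{VPT} bound time-averaged backlogs. Such a bound does not give the convergence in distribution required in~\cite{PVTT}. For a related matching model, Mathieu~\cite{Mathieu} obtains positive recurrence by showing that the empty state is accessible under a particular tie-breaking rule. That route is closed here, because under SP a nonempty queue may be unable ever to empty (Section~\ref{sec:protocols}).

The converse also needs care. The region in~\cite{PVTT} excludes its outer boundary, and the usual comparison of arrival and departure rates does not rule out boundary points. For parallel queues, Gaitonde and Tardos~\cite{GT} treat the boundary with the martingale convergence theorem and show that the expected backlog is unbounded. For a general policy, that conclusion alone does not exclude convergence in distribution.

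In this work, we prove both directions directly. The main observation is that max-weight has no choice when only two users hold entanglement. Using such slots, two runs of the switch can be steered to the same state. Probability masses of opposite sign then cancel, and this is enough to turn the drift bound into convergence.

\subsection{Contributions}
Under Assumption~\ref{as}, which lists the conditions given in the abstract, we prove Theorems 1--4 of~\cite{PVTT}. The proof is simpler in the following ways.
\begin{itemize}
\item One short lemma, proved by the triangle inequality, and Fatou's lemma replace the three general theorems above. We use no recurrence, stopping times or classification of states.
\item One explicit pair of paths replaces irreducibility and aperiodicity. It works for every arrival distribution and every fixed tie-breaking rule.
\item One inequality handles the exterior and the boundary of the region together, for all policies.
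\item The same argument covers PS and SP.
\end{itemize}

The tools are classical, and our contribution is their use for the switch. The drift bound is that of~\cite{TE}, and separation is the standard first step of a converse~\cite{SY}. Lemma~\ref{lem:conv} adapts Edelstein's fixed point argument~\cite{Edelstein}. Its hypothesis is known as overlap of supports~\cite{BB} or non-singularity~\cite{KS}. Inequality~\eqref{eq:tanaka} is a discrete form of Tanaka's formula, applied to a workload submartingale like that of~\cite{GT}. The fact that stable queues have sublinear mean appears, for other notions of stability, in~\cite{Neely,Mathieu}.

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:protocols} examines the hypotheses, and Section~\ref{sec:concl} concludes. The Appendix contains the complete proofs.

\section{Technical Preliminaries}\label{sec:prelim}
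Vectors of requests are indexed by the $m=\binom K2$ user pairs $e=\{i,j\}$. We write $\one_e$ for a unit vector, $\preceq$ for the coordinatewise order, $t^+$ for $\max(t,0)$, and $P_X(x)$ for $\Pr[X=x]$.

\subsection{Quantum Background}
Only the statistics of two operations matter. Distinct operations have independent outcomes.

\smallskip\noindent{\bf Entanglement Swapping:} A swap for $e=\{i,j\}$ consumes one entangled pair on link $i$ and one on link $j$. It produces an end-to-end pair with probability $q_e$.

\smallskip\noindent{\bf Entanglement Purification:} A purification routine turns $X$ pairs into $Y\le X$ pairs of sufficient fidelity, according to a law $P_{Y|X}$. Let $\ell_0$ be the least number of inputs from which $Y>0$ is possible.

\subsection{System Model}
We use the slotted model of~\cite{PVTT}. Let $Q(n)\in\mathbb Z_+^m$ be the backlog at the start of slot $n$, and let $\F_n$ be the history up to that moment. The initial state $Q(0)$ is deterministic.

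\smallskip\noindent{\bf Link Level Entanglement Generation:} Link $i$ generates $T_i(n)\sim\mathrm{Bin}(\alpha,p_i)$ pairs, independently of the other links and of $\F_n$. They expire when the slot ends. Let $R_i(n)$ be the number available for swapping. Under SP it is $T_i(n)$. Under PS it is the output of purifying these $T_i(n)$ pairs.

\smallskip\noindent{\bf Entanglement Scheduling:} For $a\in\mathcal A=\{0,\dots,\alpha\}^K$, the feasible schedules are
\[
\Pi(a)=\Big\{\pi\in\mathbb Z_+^m:\ \sum_{e\ni i}\pi_e\le a_i\ \text{ for all } i\Big\}.
\]
A policy selects $W(n)\in\Pi(R(n))$ using $\F_n$, $R(n)$ and possibly its own randomness. As in the appendix of~\cite{PVTT}, the switch then performs
\[
S_e(n)=\min\{W_e(n),Q_e(n)\}
\]
swaps for $e$. Note that $S(n)\in\Pi(R(n))$ as well. The number $D_e(n)\le S_e(n)\le\alpha$ of requests served is the number of successful swaps under PS. Under SP it is the output of purifying the successfully swapped pairs.

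\smallskip\noindent{\bf Requests:} The arrival vectors $A(n)\in\mathbb Z_+^m$ are i.i.d.\ with finite mean $\lambda$. They join at the end of the slot, independently of everything before, so that
\[
Q(n+1)=Q(n)-D(n)+A(n).
\]

\begin{assumption}\label{as}
(a) $0<p_i<1$ for all $i$, $q_e>0$ for all $e$, and $\ell_0\le\alpha$.
(b) $P_{Y|X}(1|\ell_0)>0$.
(c) Under SP with $\ell_0\ge2$, the state space contains only vectors $x$ with $x_e=0$ whenever $\lambda_e=0$.
\end{assumption}

\section{Capacity Region Computation: Main Results}\label{sec:main}
\begin{definition}[\cite{PVTT}]\label{def:stable}
A policy \emph{stabilizes} the switch if there is a random vector $Q$ with $\E\|Q\|_1<\infty$ such that $Q(n)\to Q$ in distribution from every initial state. The \emph{capacity region} consists of the rates $\lambda$ at which some policy stabilizes the switch.
\end{definition}

For each architecture, we record the mean number $\mu_e(k)$ of requests served by $k$ swaps, and the least number $\ell$ of swaps that can serve a request.

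\subsection{PS Architecture}
Here $P_{R_i}(y)=\sum_xP_{Y|X}(y|x)P_{T_i}(x)$, and
\[
\mu_e(k)=q_ek,\qquad \ell=1.
\]

\subsection{SP Architecture}
Here $P_{R_i}=P_{T_i}$, $\ell=\ell_0$, and $\mu_e$ is the function called $\hat H$ in~\cite{PVTT}:
\[
\mu_e(k)=\sum_{x=0}^k\E[Y|X=x]\binom kx q_e^x(1-q_e)^{k-x}.
\]

\subsection{Capacity Region and Max-weight Scheduling}
Put $\mu(\pi)=(\mu_e(\pi_e))_e$. Call an array $b$ \emph{admissible} if $b_{a,\pi}>0$ for all $a\in\mathcal A$ and $\pi\in\Pi(a)$, and $\sum_\pi b_{a,\pi}<1$ for all $a$. Define
\begin{align*}
r(b)&=\sum_{a\in\mathcal A}P_R(a)\sum_{\pi\in\Pi(a)}b_{a,\pi}\,\mu(\pi),\\
\Lambda&=\{\lambda\succeq0:\ \lambda\preceq r(b)\text{ for some admissible }b\}.
\end{align*}
The term $a=0$ vanishes, so $\Lambda$ is exactly the set $\Lambda^{PS}$ or $\Lambda^{SP}$ of~\cite{PVTT}.

\begin{theorem}\label{thm:nec}
In either architecture, suppose that Assumption~\ref{as}(a) holds and $\lambda\notin\Lambda$. Then $Q(n)$ does not converge in distribution, whatever the policy and the initial state.
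\end{theorem}

\begin{definition}[MW]
The \emph{max-weight} policy selects a schedule $W(n)$ that maximizes $Q(n)\cdot\mu(\pi)$ over $\pi\in\Pi(R(n))$. Ties are broken by any fixed, possibly randomized, rule that depends only on $Q(n)$ and $R(n)$.
\end{definition}

This is the policy MW-PS or MW-SP of~\cite{PVTT}.

\begin{theorem}\label{thm:suf}
In either architecture, suppose that Assumption~\ref{as} holds, $\lambda\in\Lambda$, and $\E[A_e(0)^2]<\infty$ for all $e$. Then MW stabilizes the switch.
\end{theorem}

Thus, under Assumption~\ref{as} and for arrivals with finite second moments, $\Lambda$ is the capacity region and MW attains all of it. These are Theorems 1--4 of~\cite{PVTT}.

\section{Specific Purification Protocols and the Hypotheses}\label{sec:protocols}
This section compares our hypotheses with those of~\cite{PVTT}. The proofs do not depend on it.

\subsection{Symmetric Protocols and Entanglement Pumping}
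Two families of protocols~\cite{Dur} are studied in~\cite{PVTT}. A symmetric $\kappa$-to-$1$ protocol with $L$ rounds has $\ell_0=\kappa^L$. Pumping with $L$ rounds has $\ell_0=L+1$. In both, each output uses at least $\ell_0$ inputs of its own. Hence $Y\le X/\ell_0$, and Assumption~\ref{as}(b) holds.

Under SP the same bound gives $D_e(n)\le Q_e(n)/\ell_0$. If $\ell_0\ge2$, a nonempty queue therefore never empties. The irreducibility assumed in~\cite{PVTT} can then hold only on a smaller state space than $\mathbb Z_+^m$.

\subsection{The Remaining Hypotheses}
In~\cite{PVTT}, $p_i=e^{-\theta d_i}$, which lies in $(0,1)$ for positive attenuation $\theta$ and length $d_i$. The other conditions in~(a) say that every queue can be served. Without them the limit would depend on the initial state.

Convention~(c) is also forced. Under SP with $\ell_0\ge2$ and $\lambda_e=0$, a queue that starts at $0$ or at $1$ stays there. If both starts were allowed, no policy could satisfy Definition~\ref{def:stable}.

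\begin{remark}[Other yield laws]
Conditions (b) and (c) are used only to prove the overlap property~\eqref{eq:overlap} below. For any yield law, Theorem~\ref{thm:suf} holds with~\eqref{eq:overlap} in their place. Every irreducible aperiodic chain has this property. No weaker hypothesis would do, since stability implies~\eqref{eq:overlap}: take $z$ to be an atom of the limit and $k$ large.
\end{remark}

\begin{remark}[Second moments]
Theorems 1 and 3 of~\cite{PVTT} do not mention second moments, but stability is impossible without them, as in classical queues~\cite{KW}. Indeed, $Q_e(n)\ge A_e(n-1-k)-k\alpha$ for $0\le k<n$. By independence, any limit $Q$ satisfies $\Pr[Q_e>t]\ge1-e^{-s(t)}$, where $s(t)=\sum_{k\ge0}\Pr[A_e(0)>t+k\alpha]\le\lambda_e$ for integers $t\ge0$. Since $\sum_ts(t)\ge\E[A_e(0)^2]/(2\alpha)$, an infinite second moment gives $\E Q_e=\infty$.
\end{remark}

\section{Conclusion and Open Problems}\label{sec:concl}
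The capacity theorems for PS and SP follow from two one-slot inequalities and the fact that two runs of the switch can meet. Our argument gives no rate of convergence, and it would be useful to have one in terms of the distance from $\lambda$ to the boundary. We also use that link states are independent across slots. We do not know whether a similarly short proof exists when entanglement survives for several slots.

\section{Appendix}
Beyond elementary probability we use three standard facts. The first is Fatou's lemma. The second is separation: if $\Gamma\subset\mathbb R^m$ is nonempty and convex and $\lambda\notin\Gamma$, then some $w\ne0$ satisfies $w\cdot z\le w\cdot\lambda$ for all $z\in\Gamma$. The third is that averages of i.i.d.\ integrable variables are uniformly integrable, and a uniformly integrable sequence that tends to $0$ in probability does so in mean.

For $w\succeq0$, the largest mean weighted service in one slot is
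\[
h(w)=\sum_{a\in\mathcal A}P_R(a)\max_{\pi\in\Pi(a)}w\cdot\mu(\pi).
\]
By Assumption~\ref{as}(a), the event $T_i=T_j=\ell_0$ has positive probability, and on it a request for $e=\{i,j\}$ can be served. So $h(\one_e)>0$. Since $h(w)\ge w_eh(\one_e)$ for every $e$,
\begin{equation}\label{eq:gamma}
h(w)\ge\gamma\|w\|_1,\qquad\gamma=\tfrac1m\min_eh(\one_e)>0.
\end{equation}
Also $P_R(0)\ge\prod_i(1-p_i)^\alpha>0$.

\subsection{Proof of Theorem~\ref{thm:nec}}
Separate $\lambda$ from the convex set
\[
\Gamma=\{z\in\mathbb R^m:\ z\preceq r(b)\text{ for some admissible }b\}
\]
by a vector $w\ne0$. Coordinates can be decreased without leaving $\Gamma$, so $w\succeq0$. Letting $b$ concentrate on maximizing schedules gives
\[
w\cdot\lambda\ge\sup_bw\cdot r(b)=h(w)>0.
\]

Suppose that $Q(n)$ converges in distribution. Then $\Pr[Q(n)=x]\to\delta>0$ for some state $x$. Put
\[
U_n=w\cdot(Q(n)-x),\qquad c=P_R(0)\,w\cdot\lambda>0.
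\]
Because $S(n)\in\Pi(R(n))$,
\[
\E[w\cdot D(n)|\F_n]=\E[w\cdot\mu(S(n))|\F_n]\le h(w)\le w\cdot\lambda.
\]
Hence $\E[U_{n+1}|\F_n]\ge U_n$, and so $\E[U_{n+1}^+|\F_n]\ge U_n^+$.

On the event $Q(n)=x$ we gain more. There $U_n=0$, and if $R(n)=0$ then $U_{n+1}=w\cdot A(n)$. Thus $\E[U_{n+1}^+|\F_n]\ge c$ on this event. Taking expectations,
\begin{equation}\label{eq:tanaka}
\E U_{n+1}^+\ge\E U_n^++c\Pr[Q(n)=x].
\end{equation}
Summing gives $\liminf_n\E U_n^+/n\ge c\delta>0$.

However, $U_n^+/n\to0$ in probability, because $Q(n)$ converges in distribution. The sequence is uniformly integrable, because $U_n^+\le w\cdot Q(0)+\sum_{k<n}w\cdot A(k)$. Therefore $\E U_n^+/n\to0$, a contradiction.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:suf}}
Under MW, $Q(n)$ is a time-homogeneous Markov chain. Let $M$ be its transition matrix.

\begin{lemma}\label{lem:overlap}
For any states $x,y$ there are $k\ge0$ and a state $z$ with
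\begin{equation}\label{eq:overlap}
M^k(x,z)>0\quad\text{and}\quad M^k(y,z)>0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use induction on $\|x-y\|_1$, the case $x=y$ being trivial. By symmetry, let $x_e>y_e$ with $e=\{i,j\}$. Fix a possible arrival vector $u$. If $\ell\ge2$, choose it with $u_e\ge1$, as Assumption~\ref{as}(c) allows. Run the switch for $\ell$ slots with arrivals $u$ in each.

From $y$, let $R=0$ in every slot. The run ends at $y+\ell u$.

From $x$, let $R=0$ in the first $\ell-1$ slots, after which queue $e$ holds at least $\ell$ requests. In the last slot let $R_i=R_j=\ell$, with all other links empty. The only feasible schedule of positive weight is $\ell\one_e$, so MW selects it. Let its $\ell$ swaps serve exactly one request. The run ends at $x+\ell u-\one_e$.

Both runs have positive probability by Assumption~\ref{as}(a),(b). Their end points are at distance $\|x-y\|_1-1$, so the induction hypothesis applies.
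\end{IEEEproof}

\begin{lemma}\label{lem:conv}
Let $M$ be any stochastic matrix on a countable set with the property in Lemma~\ref{lem:overlap}. Let $\xi_0$ be a probability vector and $\xi_n=\xi_0M^n$. If a subsequence of $(\xi_n)$ converges to $\nu$ in $\|\cdot\|_1$, then the whole sequence does, and $\nu$ is the only probability vector with $\nu M=\nu$.
\end{lemma}
\begin{IEEEproof}
For a summable vector $\sigma$, the triangle inequality gives
\[
\|\sigma M^k\|_1=\sum_z\Big|\sum_x\sigma(x)M^k(x,z)\Big|\le\|\sigma\|_1.
\]
If $\sigma(x)>0>\sigma(y)$, take $k$ and $z$ from~\eqref{eq:overlap}. The inner sum at $z$ has terms of both signs, so the inequality is strict. Hence, if the entries of $\sigma$ sum to zero,
\begin{equation}\label{eq:cancel}
\|\sigma M^k\|_1=\|\sigma\|_1\text{ for all }k\quad\Longrightarrow\quad\sigma=0.
\end{equation}
The numbers $\|\xi_{n+1}-\xi_n\|_1$ are nonincreasing. Call their limit $d$. For each $k\ge0$, letting $n$ run along the subsequence gives
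\[
\|(\nu M-\nu)M^k\|_1=\lim_n\|\xi_{n+k+1}-\xi_{n+k}\|_1=d.
\]
By~\eqref{eq:cancel}, $\nu M=\nu$. Now $\|\xi_n-\nu\|_1$ is nonincreasing and tends to $0$ along a subsequence, so it tends to $0$. Uniqueness follows from~\eqref{eq:cancel} applied to the difference of two invariant probability vectors.
\end{IEEEproof}

\smallskip
It remains to find a convergent subsequence, which the classical drift bound provides. Take an admissible $b$ with $\lambda\preceq r(b)$, and let $\rho=\max_a\sum_\pi b_{a,\pi}<1$. Condition on $Q(n)=x$, write $\E_x$ for the conditional expectation, and drop the slot index. Then
\[
x\cdot\lambda\le\rho\,h(x),\qquad\E_x[x\cdot\mu(W)]=h(x).
\]
If $S_e\ne W_e$, then $x_e<\alpha$ and so $x_e\mu_e(W_e)\le\alpha^2$. Therefore
\[
\E_x[x\cdot D]=\E_x[x\cdot\mu(S)]\ge h(x)-m\alpha^2.
\]
Also $\|A-D\|_2^2\le\|A\|_2^2+m\alpha^2$. Put $C=\E\|A\|_2^2+3m\alpha^2$ and $\varepsilon=2(1-\rho)\gamma$. Expanding the square and using~\eqref{eq:gamma},
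\begin{align*}
\E_x\|x+A-D\|_2^2-\|x\|_2^2&\le C-2(1-\rho)h(x)\\
&\le C-\varepsilon\|x\|_1.
\end{align*}
Take expectations and sum over slots. This gives $\varepsilon\sum_{k<n}\E\|Q(k)\|_1\le nC+\|Q(0)\|_2^2$, and hence
\[
\liminf_n\E\|Q(n)\|_1\le C/\varepsilon.
\]

Let $\xi_n$ be the law of $Q(n)$. By diagonal extraction, choose a subsequence that attains this lower limit and along which $\xi_n$ converges pointwise to some $\nu$. By Markov's inequality, these laws put mass $O(1/N)$, uniformly, outside the finite set $\{x:\|x\|_1\le N\}$. So they converge in $\|\cdot\|_1$. Fatou's lemma gives
\[
\sum_x\nu(x)\|x\|_1\le C/\varepsilon<\infty.
\]
By Lemmas~\ref{lem:overlap} and~\ref{lem:conv}, the whole sequence $\xi_n$ converges to $\nu$. As the only invariant probability vector of $M$, the limit $\nu$ does not depend on $Q(0)$. Thus MW stabilizes the switch.\hfill$\blacksquare$

\end{document}
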